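\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Assumption}{Assumption}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hT}{\widehat\Theta}
\DeclareMathOperator{\dcov}{dcov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\title{Learning linear non-Gaussian directed acyclic graphs\\ by topological layers: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

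\begin{document}
\maketitle

\begin{abstract}
A linear directed acyclic graph (DAG) with non-Gaussian noise can be learned by repeatedly removing the nodes whose regression residuals are independent of the other nodes. Zhao, He and Wang showed that this rule identifies the DAG, and that it is consistent in high dimensions when implemented with the graphical Lasso and distance covariance. In this article, we give short and self-contained proofs of both results. Identification follows by pairing a node with its first child and differentiating one identity, without the Darmois--Skitovitch theorem. Consistency follows by writing the test statistic as a Lipschitz function of one sample mean, so that Bernstein's inequality is the only concentration tool needed. The argument also weakens the sample size condition and removes its dependence on the number of layers. We make explicit a standard constant of graphical Lasso theory that the printed consistency statement omits, and show that the statement is false if this constant is left unrestricted.
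\end{abstract}

\section{Introduction}

Causal relations among a collection of variables are commonly encoded by a directed acyclic graph (DAG). Observational data do not determine the DAG in general, but they do when the relations are linear and the noises are independent and non-Gaussian \citep{Shimizu2006}.

Existing proofs of this fact mostly follow one of two routes. The first goes through independent component analysis \citep{Shimizu2006,Forre2026}. The second applies the Darmois--Skitovitch theorem \citep{Darmois1953,Skitovitch1953} to regression residuals. Specifically, \citet{Shimizu2011} characterize root nodes in this way, \citet[Lemma 2]{Tashiro2012} characterize leaf nodes under faithfulness, and \citet{Oh2026} treat cyclic models. Criteria based on moments of a fixed order \citep{Wang2020,Mesters2026} are more elementary, yet they apply only to generic parameters. \citet{Zhao2021}, henceforth ZHW, prove a leaf criterion without faithfulness (their Theorem 1), and show that the resulting algorithm recovers the DAG when the number of nodes diverges (their Theorem 3). Later, \citet{Oh2025} attain the optimal sample complexity with a different algorithm.

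In this paper, we reprove both theorems of ZHW, leaving their algorithm unchanged. Their route starts from the Darmois--Skitovitch theorem and the graphical Lasso theory of \citet{Ravikumar2011}. It then passes through a coefficient bound, a consistency theorem for the lowest layer, a conditional bound for its parents, and an induction over layers. Two observations shorten it. First, the residual of a node shares exactly two noises with the first child of that node, and for two noises one mixed derivative suffices. Second, the whole test statistic, normalization included, is a Lipschitz function of a sample mean in a Hilbert space. Its sampling error is then bounded by Bernstein's inequality, and the effect of estimating the residual by the Cauchy--Schwarz inequality. No U-statistics, truncation or conditioning on earlier layers are needed, and the one fact required about the graphical Lasso is proved directly.

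Our contribution is this simplification, and its ingredients have precedents. The choice of an extremal child appears in \citet{Peters2014}. Differentiating a log-characteristic function is the classical way to prove the theorem of \citet{Kac1939} and \citet{Bernstein1941} under finite variance; see also \citet{Theis2004}. The Hilbert space form of distance covariance is due to \citet{Lyons2013} and \citet{Sejdinovic2013}, and \citet{Mooij2016} handle estimated residuals through the continuity of a kernel dependence measure. Our graphical Lasso lemma follows the primal-dual witness construction of \citet{Ravikumar2011}, with a continuity argument replacing their fixed point theorem.

Section~\ref{sec:prel} fixes the model, and Section~\ref{sec:iden} states the identification result. Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} gives its consistency and the precise relation to the statement of ZHW. A short discussion follows in Section~\ref{sec:sum}, and the proofs are in the Appendix.

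\section{Preambles}\label{sec:prel}

Let $\cG$ be a DAG on $\cN=\{1,\ldots,p\}$, and write $\pa_k$ and $\ch_k$ for the parents and children of node $k$. The Markov blanket of $k$ consists of its parents, its children, and their other parents. The vector $x=(x_1,\ldots,x_p)^T$ obeys
\begin{equation}\label{eq:sem}
x_k=\sum_{j\in\pa_k}\beta_{kj}x_j+\epsilon_k,\qquad k\in\cN,
\end{equation}
where $\beta_{kj}\ne0$ for $j\in\pa_k$. The noises $\epsilon_k$ are mutually independent, centered and non-Gaussian, with variances $\sigma_k^2\in(0,\infty)$. Put $B=(\beta_{kj})$, with $\beta_{kj}=0$ for $j\notin\pa_k$, and $D=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)$. Since $(I-B)x=\epsilon$, the covariance matrix $\Sigma$ of $x$ has the familiar inverse \citep[see, e.g.,][]{Loh2014}
\begin{equation}\label{eq:theta}
\Theta=(I-B)^TD^{-1}(I-B).
\end{equation}
In particular, $\Theta_{lk}=0$ unless $k=l$ or $k$ lies in the Markov blanket of $l$.

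For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_\infty$ the largest absolute row sum, and $\|\cdot\|_{\op}$ the spectral norm.

\section{Topological layers}\label{sec:iden}

The layer $\cA_t$ consists of the nodes whose longest outgoing directed path has $t$ edges. Let $T$ be the number of nonempty layers, and let $\cS_t=\cA_t\cup\cdots\cup\cA_{T-1}$. For $\cS\subset\cN$, write $\Sigma^{\cS}$ and $\Theta^{\cS}$ for the covariance and precision matrices of $(x_j)_{j\in\cS}$. The least squares residual of $x_l$ on the other nodes of $\cS$ is
\begin{equation}\label{eq:res}
e_{l,\cS}=\sum_{j\in\cS}\frac{\Theta^{\cS}_{lj}}{\Theta^{\cS}_{ll}}\,x_j .
\end{equation}

\begin{theorem}[Theorem 1 of ZHW]\label{thm:iden}
Under model \eqref{eq:sem}, a node $l$ belongs to $\cA_0$ if and only if $e_{l,\cN}\indep x_k$ for every $k\ne l$.
\end{theorem}

When $l\notin\cA_0$, the proof finds the dependence at the first child $k$ of $l$ in any causal ordering. The edge $l\to k$ is the only directed path between these nodes. Nothing can cancel it, which explains why faithfulness plays no role.

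\begin{cor}[Corollaries 1 and 2 of ZHW]\label{cor:layers}
A node $l\in\cS_t$ belongs to $\cA_t$ if and only if $e_{l,\cS_t}\indep x_k$ for every $k\in\cS_t\setminus\{l\}$. In that case $\Theta^{\cS_t}_{lk}=-\beta_{lk}\Theta^{\cS_t}_{ll}$ for all these $k$.
\end{cor}

\section{DAG learning algorithm}\label{sec:alg}

We observe $n$ independent copies of $x$. Write $E_n$ for the sample average and $\hS=E_nxx^T$. The graphical Lasso \citep{Friedman2008} on a set $\cS$ is
\begin{equation}\label{eq:glasso}
\hT^{\cS}=\arg\min_{Q\succ0}\Big\{\tr(\hS^{\cS}Q)-\log\det Q+\lambda_{\cS}\sum_{j\ne k}|Q_{jk}|\Big\},
\end{equation}
and substituting it in \eqref{eq:res} gives the estimated residual $\widehat e_{l,\cS}$.

For a pair $(u,v)$ with an independent copy $(u',v')$, let $\tilde d_u$ be the doubly centered distance
$|u-u'|-E(|u-u'|\mid u)-E(|u-u'|\mid u')+E|u-u'|$, and define
\[
\dcov^2(u,v)=E(\tilde d_u\tilde d_v),\qquad
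R(u,v)=\frac{\dcov(u,v)}{(E|u-u'|\;E|v-v'|)^{1/2}} .
\]
Let $\widehat R$ be the value of $R$ at the empirical distribution, with $0/0=0$. The distance covariance test of \citet{Szekely2007} at level $\alpha_n$ rejects independence when
\[
\widehat R^2>q_n,\qquad q_n=z_{1-\alpha_n/2}^2/n,
\]
where $z_a$ is the standard normal $a$-quantile.

The algorithm of ZHW starts from $\cS=\cN$ and repeats the following pass while $|\cS|\ge2$.
\begin{enumerate}
\item[a.] Compute $\hT^{\cS}$ and the residuals $\widehat e_{l,\cS}$.
\item[b.] Collect in $\widehat\cA$ the nodes $l\in\cS$ with $\widehat R^2(\widehat e_{l,\cS},x_k)\le q_n$ for all $k\in\cS\setminus\{l\}$.
\item[c.] Give each $l\in\widehat\cA$ the parents $\{k\in\cS\setminus\widehat\cA:\hT^{\cS}_{lk}\ne0\}$, and delete $\widehat\cA$ from $\cS$.
\end{enumerate}
A last remaining node has no parents. The output is denoted by $\widehat\cG$, and an empty $\widehat\cA$ counts as a failure.

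\section{Statistical guarantees}\label{sec:theory}

The model may vary with $n$. Let $d\ge1$ bound the sizes of the Markov blankets, let $\beta_{\min}$ be the smallest nonzero $|\beta_{kj}|$, and put $L=\log\max\{p,n\}$ and $\delta=\sqrt{L/n}$. Let $\cC_t$ be the support of $\Theta^{\cS_t}$, and $\cC_t^c$ its complement in $\cS_t\times\cS_t$. Let $\Gamma=\Sigma\otimes\Sigma$, which is the matrix of the map $\Delta\mapsto\Sigma\Delta\Sigma$. The positive constants $\psi\le1$, $\kappa$, $\gamma$ and $K$ below do not depend on $n$, whereas $\rho>0$ may.

\begin{Assumption}\label{ass:incoh}
For every $t$, {\rm(a)} $\|\Gamma_{\cC_t^c\cC_t}(\Gamma_{\cC_t\cC_t})^{-1}\|_\infty\le1-\psi$, and {\rm(b)} $\|(\Gamma_{\cC_t\cC_t})^{-1}\|_\infty\le\kappa$.
\end{Assumption}

\begin{Assumption}\label{ass:noise}
$E\exp(s\epsilon_j/\sigma_j)\le\exp(\gamma^2s^2/2)$ for all $j\in\cN$ and $s\in\mathbb R$.
\end{Assumption}

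\begin{Assumption}\label{ass:eig}
$\|\Sigma\|_{\op}\le K$.
\end{Assumption}

\begin{Assumption}\label{ass:gap}
For every $t$ and $l\in\cS_t\setminus\cA_t$, some $k\in\cS_t\setminus\{l\}$ has $\dcov(e_{l,\cS_t},x_k)\ge\rho$.
\end{Assumption}

All we need about the graphical Lasso is the following deterministic lemma.

\begin{lem}\label{lem:glasso}
Suppose that Assumptions \ref{ass:incoh} and \ref{ass:eig} hold. There is $c=c(\psi,\kappa,K)>0$ with the following property. If $\lambda=\lambda_{\cS_t}>0$ satisfies $d^2\lambda\le c$ and $\|\hS^{\cS_t}-\Sigma^{\cS_t}\|_{\max}\le\psi\lambda/4$, then $\hT^{\cS_t}$ is supported on $\cC_t$ and $\|\hT^{\cS_t}-\Theta^{\cS_t}\|_{\max}\le2\kappa\lambda$.
\end{lem}

\begin{theorem}[Consistency of $\widehat\cG$]\label{thm:main}
Suppose that Assumptions \ref{ass:incoh}--\ref{ass:gap} hold and
\begin{equation}\label{eq:rate}
\big(d^4+\beta_{\min}^{-2}+d^2\rho^{-4}\big)L/n\longrightarrow0 .
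\end{equation}
Let $\lambda_{\cS}=A\sqrt{\log\max\{|\cS|,n\}/n}$ for any constant $A\ge A_0(\psi,\gamma,K)$. Take any levels $\alpha_n$ with $q_n/(d\delta)\to\infty$ and $q_n\le\rho^2/(4K)$. Then $P(\widehat\cG=\cG)\ge1-8/n$ for all large $n$.
\end{theorem}

By \eqref{eq:rate}, the choice $q_n=\rho^2/(4K)$ is admissible. Every admissible choice has $nq_n\to\infty$, that is, $\alpha_n\to0$. The consistency theorem of ZHW is a special case. As in their paper, $f=\Omega(g)$ means that $f\ge ag$ for a constant $a>0$ and all large $n$.

\begin{cor}[Theorem 3 of ZHW]\label{cor:zhw}
Suppose that Assumptions \ref{ass:incoh} and \ref{ass:noise} hold, and that $P(\|\hS\|_{\op}\le\lambda_{\max})\to1$ for a constant $\lambda_{\max}$. Suppose that Assumption \ref{ass:gap} holds at layer $t$ with $\rho_{n,t}$ in place of $\rho$, and that for constants $0<\eta<1/2$ and $\tau>4$,
\begin{align*}
\rho_{n,t}^2&=\Omega\Big(\max\big\{d^3n^{-1/2}\log^{1/2}\max\{|\cS_t|,n\},\ n^{-\eta}\big\}\Big)\quad\text{uniformly in }t,\\
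n&=\Omega\Big(T^{1/(\tau-4)}(d^6+\beta_{\min}^{-2})L^{3/(1-2\eta)}\Big).
\end{align*}
Then Theorem \ref{thm:main} applies with $K=2\lambda_{\max}$ and $\rho=\min_t\rho_{n,t}$. With $\lambda_{\cS}$ and $\alpha_n\to0$ chosen as there, $P(\widehat\cG=\cG)\to1$.
\end{cor}

Corollary~\ref{cor:zhw} makes two points of the printed statement precise. The first is the tuning. ZHW give $\lambda_{\cS}$ up to a constant, which we take large, and ask that $\alpha_n\to0$. This has to mean a suitable sequence, since $\widehat R\le1$ and a test with $q_n\ge1$ never rejects. The second is Assumption~\ref{ass:incoh}(b). Here $\kappa$ is the quantity $\kappa_{\Gamma^*}$ that enters the constants of \citet{Ravikumar2011}, whose theory ZHW invoke. They do not list it, but Section~\ref{sec:example} shows that it cannot simply be dropped.

Theorem~\ref{thm:main} is stronger than Corollary~\ref{cor:zhw} in several respects. It does not involve $T$ or $\eta$, and with the other quantities fixed it allows $\log p=o(n)$. It also bounds $\Sigma$ instead of $\hS$. This matters in high dimensions: $\hS$ has rank at most $n$ and trace of order $p$, so a bound on $\|\hS\|_{\op}$ forces $p=O(n)$.

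\subsection{An illustrative example}\label{sec:example}

This example is not used in the proofs of the results above. Let the noises share a fixed, bounded, continuous law with mean $0$, variance $1$ and third moment $\mu\ne0$. With $m=\lceil\log^7n\rceil$, $p=m+1$ and $\epsilon_0=0$, set
\begin{equation}\label{eq:example}
x_j=\epsilon_j-\epsilon_{j-1}\quad(1\le j\le m),\qquad
x_p=\frac{x_m}{4}+n^{-1/2}\sum_{j=1}^mj\epsilon_j+\epsilon_p .
\end{equation}

\begin{prop}\label{prop:example}
Model \eqref{eq:example} has bounded coefficients and satisfies every hypothesis of Corollary \ref{cor:zhw} other than Assumption \ref{ass:incoh}{\rm(b)}. Yet $P(\widehat\cG=\cG)\to0$ for every constant $A>0$ and every choice of $\alpha_n$.
\end{prop}

\section{Discussion}\label{sec:sum}

This paper reduces identification by topological layers to a calculation with two noises, and consistency to the concentration of sample means. Apart from textbook facts, the only result quoted without proof is Bernstein's inequality. The identification argument does not use continuity of the noises, and it uses non-Gaussianity only at nodes that have a child. We have not tried to optimize the powers of $d$ in \eqref{eq:rate}, and we have not treated the extension to noises with finitely many moments in Corollary 4 of ZHW.

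\appendix

\section{Proof of Theorem \ref{thm:iden} and Corollary \ref{cor:layers}}\label{app:iden}

By \eqref{eq:theta}, $\Theta x=(I-B)^TD^{-1}\epsilon$. The $l$-th coordinate of this identity is
\begin{equation}\label{eq:u}
u:=\Theta_{ll}\,e_{l,\cN}=\frac{\epsilon_l}{\sigma_l^2}-\sum_{j\in\ch_l}\frac{\beta_{jl}\,\epsilon_j}{\sigma_j^2}.
\end{equation}
If $l$ has no child, then $u=\epsilon_l/\sigma_l^2$. No other $x_k$ involves $\epsilon_l$, so $u\indep x_k$ for all $k\ne l$. Also, row $l$ of \eqref{eq:theta} reads $\Theta_{ll}=\sigma_l^{-2}$ and $\Theta_{lk}=-\beta_{lk}\sigma_l^{-2}$.

Otherwise, order the nodes so that parents precede children. Let $k$ be the first child of $l$, and put $\beta=\beta_{kl}\ne0$. The edge is the only directed path from $l$ to $k$, so
\begin{equation}\label{eq:two}
u=\frac{\epsilon_l}{\sigma_l^2}-\frac{\beta\epsilon_k}{\sigma_k^2}+r,\qquad x_k=\beta\epsilon_l+\epsilon_k+r'.
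\end{equation}
Here $r$ involves only noises after $k$, and $r'$ only noises before $k$ other than $\epsilon_l$. Hence $\epsilon_l,\epsilon_k,r,r'$ are independent. For a variable $v$ with finite variance, $f_v(y)=\log Ee^{iyv}$ is defined and twice continuously differentiable near $0$. If $u\indep x_k$, then computing $\log Ee^{i(yu+zx_k)}$ in two ways gives, near the origin,
\[
f_{\epsilon_l}\Big(\frac{y}{\sigma_l^2}+\beta z\Big)+f_{\epsilon_k}\Big(z-\frac{\beta y}{\sigma_k^2}\Big)+f_r(y)+f_{r'}(z)=f_u(y)+f_{x_k}(z).
\]
Apply $\partial_y\partial_z$, which removes all but the first two terms, and set $z=\beta y/\sigma_k^2$. Since $f_{\epsilon_k}''(0)=-\sigma_k^2$, we obtain
\[
f_{\epsilon_l}''\big((\sigma_l^{-2}+\beta^2\sigma_k^{-2})\,y\big)=-\sigma_l^2\qquad\text{for all small }y.
\]
So the characteristic function of $\epsilon_l$ agrees near $0$ with that of $N(0,\sigma_l^2)$. Then $\epsilon_l$ has all the moments of this law, and these moments determine the law. This contradicts non-Gaussianity and proves Theorem~\ref{thm:iden}.

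The set $\cS_t$ contains the parents of all its nodes. Thus $(x_j)_{j\in\cS_t}$ follows \eqref{eq:sem} on the induced subgraph, whose childless nodes form $\cA_t$. Applying the above to this subgraph gives Corollary~\ref{cor:layers}. \qed

\section{Proof of Lemma \ref{lem:glasso}}

We drop $\cS_t$ and $t$ from the notation. Assumption~\ref{ass:incoh} says that every $\Delta$ supported on $\cC$ satisfies
\begin{equation}\label{eq:incoh}
\|\Delta\|_{\max}\le\kappa\|(\Sigma\Delta\Sigma)_{\cC}\|_{\max},\qquad
\|(\Sigma\Delta\Sigma)_{\cC^c}\|_{\max}\le(1-\psi)\|(\Sigma\Delta\Sigma)_{\cC}\|_{\max}.
\end{equation}
Let $\mathcal B$ be the box of symmetric $\Delta$ supported on $\cC$ with $\|\Delta\|_{\max}\le2\kappa\lambda$. Each row of such a $\Delta$ has at most $d+1$ nonzero entries, so $\|\Delta\|_{\op}\le4\kappa d\lambda$. For small $c$ this is at most $1/(2K)$. Then $\Theta+\Delta\succ0$, and the Neumann series gives
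\begin{equation}\label{eq:neumann}
\|(\Theta+\Delta)^{-1}-\Sigma+\Sigma\Delta\Sigma\|_{\op}\le2K^3(4\kappa d\lambda)^2\le\psi\lambda/4 .
\end{equation}

For $s\in[0,1]$, replace $(\hS,\lambda)$ in the objective of \eqref{eq:glasso} by $(\Sigma+s(\hS-\Sigma),s\lambda)$, and let $\Theta+\Delta_s$ minimize it over $\Theta+\mathcal B$. By strict convexity and compactness, $\Delta_s$ is unique and continuous in $s$. Moreover $\Delta_0=0$. The gradient of the smooth part at the minimizer is $G_s=\Sigma+s(\hS-\Sigma)-(\Theta+\Delta_s)^{-1}$, and \eqref{eq:neumann} gives
\[
\|G_s-\Sigma\Delta_s\Sigma\|_{\max}\le\psi\lambda/2 .
\]
Whenever $\|\Delta_s\|_{\max}<2\kappa\lambda$, the subgradient conditions hold on $\cC$, so $\|(G_s)_{\cC}\|_{\max}\le\lambda$. Then $\|(\Sigma\Delta_s\Sigma)_{\cC}\|_{\max}\le(1+\psi/2)\lambda$, and \eqref{eq:incoh} improves the bound to $\|\Delta_s\|_{\max}\le3\kappa\lambda/2$. By continuity, $\|\Delta_s\|_{\max}$ never exceeds $3\kappa\lambda/2$, and these conclusions hold at $s=1$. The second part of \eqref{eq:incoh} now gives
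\[
\|(G_1)_{\cC^c}\|_{\max}\le(1-\psi)(1+\psi/2)\lambda+\psi\lambda/2\le\lambda .
\]
So the subgradient conditions hold on $\cC^c$ too, and $\Theta+\Delta_1$ is the unique solution of \eqref{eq:glasso}. \qed

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:zhw}}

We use Bernstein's inequality in the form of \citet{Pinelis1986}. If $\xi$ takes values in a separable Hilbert space and $E\|\xi-E\xi\|^j\le j!\,b^j/2$ for all integers $j\ge2$, then the mean of $n$ independent copies satisfies
\begin{equation}\label{eq:bern}
P(\|E_n\xi-E\xi\|>s)\le2\exp\{-ns^2/(4b^2)\},\qquad 0<s\le b .
\end{equation}
Throughout, $n$ is large, and implied constants in the proof of the theorem depend only on $\psi,\kappa,\gamma,K,A$.

\medskip\noindent{\bf Step 1: the statistic is a function of a mean.}
For $a\in\mathbb R$, let $\phi(a)=\mathbf 1_{(-\infty,a]}-\mathbf 1_{(-\infty,0]}\in L^2(\mathbb R)$. Then
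\[
|a-a'|=\|\phi(a)-\phi(a')\|^2=|a|+|a'|-2\langle\phi(a),\phi(a')\rangle .
\]
Hence $\tilde d_u=-2\langle\phi(u)-E\phi(u),\phi(u')-E\phi(u)\rangle$, and therefore
\begin{equation}\label{eq:dcov}
\begin{aligned}
\dcov(u,v)&=2\,\|E[\phi(u)\otimes\phi(v)]-E\phi(u)\otimes E\phi(v)\|,\\
E|u-u'|&=2\,\big(E|u|-\|E\phi(u)\|^2\big).
\end{aligned}
\end{equation}
On the Hilbert space $\mathbb R^2\oplus L^2(\mathbb R)^2\oplus L^2(\mathbb R^2)$, define
\begin{align*}
\Phi(u,v)&=\big(|u|,\ |v|,\ \phi(u),\ \phi(v),\ \phi(u)\otimes\phi(v)\big),\\
h(m_1,\ldots,m_5)&=\frac{\|m_5-m_3\otimes m_4\|}{(m_1-\|m_3\|^2)^{1/2}\,(m_2-\|m_4\|^2)^{1/2}} .
\end{align*}
By \eqref{eq:dcov}, $R=h(E\Phi)$ and $\widehat R=h(E_n\Phi)$. Note that $\|\Phi(u,v)\|\le1+|u|+|v|$. Note also that $h$ is Lipschitz on any bounded set on which both factors of its denominator are bounded away from zero.

\medskip\noindent{\bf Step 2: one event.}
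Each $x_k$ and each $e_{l,\cS_t}$ is a linear combination of the noises with variance at most $K$. It is therefore sub-Gaussian with parameter $\gamma\sqrt K$. Thus \eqref{eq:bern} applies, with a common $b=b(\gamma,K)$, to the $2|\cS_t|^2$ variables
\[
\xi=x_lx_k\quad\text{and}\quad\xi=\Phi(e_{l,\cS_t},x_k),\qquad l,k\in\cS_t .
\]
Let $\mathcal E$ be the event that $\|E_n\xi-E\xi\|\le\psi\lambda_{\cS_t}/4$ for all $t$ and all these $\xi$. Take $A_0=16b/\psi$. The sets $\cS_t$ are deterministic and have distinct sizes, so
\[
P(\mathcal E^c)\le\sum_{j\ge1}4j^2\max\{j,n\}^{-4}\le8/n .
\]

The rest is deterministic. We show that, on $\mathcal E$, a pass on $\cS_t$ returns $\cA_t$ with the correct parents. The algorithm then visits $\cS_0,\cS_1,\ldots$ in turn and outputs $\cG$. Fix $t$ and drop $\cS_t$ from the notation.

\medskip\noindent{\bf Step 3: parents and residuals.}
Taking $\Delta=\Theta$ in \eqref{eq:incoh} gives $\|\Theta\|_{\max}\le\kappa K$, so
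\begin{equation}\label{eq:var}
(\kappa K)^{-1}\le1/\Theta_{ll}=\var(e_l)\le\var(x_l)\le K .
\end{equation}
Since $\lambda\le A\delta$ and $d^2\delta\to0$, Lemma~\ref{lem:glasso} applies. For $l\in\cA_t$, Corollary~\ref{cor:layers} shows that the off-diagonal support of row $l$ of $\Theta$ is $\pa_l$. Its entries there have size at least $\beta_{\min}/K>2\kappa\lambda$. Hence row $l$ of $\hT$ has the same support, and the parents are correct once $\widehat\cA=\cA_t$.

For any $l\in\cS_t$, Lemma~\ref{lem:glasso} and \eqref{eq:var} show that $\widehat e_l-e_l$ is a combination of at most $d$ of the $x_j$, with coefficients $O(\delta)$. As $E_n|x_j|\le\hS_{jj}^{1/2}=O(1)$, we get
\[
w:=E_n|\widehat e_l-e_l|=O(d\delta).
\]

\medskip\noindent{\bf Step 4: the tests.}
By definition, $\|\Phi(\widehat u,v)-\Phi(u,v)\|\le|\widehat u-u|+\sqrt{|\widehat u-u|(1+|v|)}$. The Cauchy--Schwarz inequality and the event $\mathcal E$ therefore give
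\[
\|E_n\Phi(\widehat e_l,x_k)-E\Phi(e_l,x_k)\|\le w+\sqrt{w(1+E_n|x_k|)}+\lambda=O(\sqrt{d\delta})=o(1).
\]
For $u=e_l$ or $u=x_k$, the inequalities of Jensen and H\"older give
\[
E|u-u'|\ge E|u|\ge(Eu^2)^{3/2}(Eu^4)^{-1/2},
\]
which is bounded away from zero by \eqref{eq:var} and sub-Gaussianity. So $h$ has a fixed Lipschitz constant on a ball of fixed radius about $E\Phi(e_l,x_k)$, and
\[
|\widehat R(\widehat e_l,x_k)-R(e_l,x_k)|=O(\sqrt{d\delta})=o(\sqrt{q_n}).
\]
If $l\in\cA_t$, then $R=0$ for every $k\ne l$ by Corollary~\ref{cor:layers}, and no test rejects. If $l\notin\cA_t$, then Assumption~\ref{ass:gap} and $E|u-u'|\le\sqrt{2K}$ give some $k\ne l$ with $R^2\ge\rho^2/(2K)\ge2q_n$, and that test rejects. Hence $\widehat\cA=\cA_t$. \qed

\begin{proof}[Proof of Corollary \ref{cor:zhw}]
Let $a$ be a leading unit eigenvector of $\Sigma$. By Assumption~\ref{ass:noise} and Chebyshev's inequality, $a^T\hS a/\|\Sigma\|_{\op}\to1$ in probability. Hence $\|\Sigma\|_{\op}\le2\lambda_{\max}$ for large $n$. The condition on $n$ gives $(d^4+\beta_{\min}^{-2})L/n=O(L^{-2})$ and $L=O(n^{(1-2\eta)/3})$. Multiplying the two lower bounds on $\rho_{n,t}^2$ gives $\rho^4=\Omega(d^3n^{-1/2-\eta})$. Thus $d^2\rho^{-4}L/n=O(n^{-(1-2\eta)/6})$, and \eqref{eq:rate} holds.
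\end{proof}

\section{Proof of Proposition \ref{prop:example}}

\noindent{\bf The hypotheses hold.}
Since $\epsilon_j=x_1+\cdots+x_j$ for $j\le m$, the DAG is complete. Its coefficients are $\beta_{kj}=-1$ for $j<k\le m$, and $\beta_{pj}=\frac14\mathbf 1\{j=m\}+n^{-1/2}\sum_{i=j}^mi$. So $T=m+1$, $d=m$ and $\beta_{\min}\ge mn^{-1/2}$, and the condition on $n$ holds with $\tau=5$ and $\eta=1/4$. By \eqref{eq:theta}, no $\Theta^{\cS_t}$ has a zero entry, so Assumption~\ref{ass:incoh}(a) is vacuous. Assumption~\ref{ass:noise} holds because the noises are bounded.

The $x_j$ and $\|\Sigma\|_{\op}$ are uniformly bounded. With $\lambda=\lambda_{\cN}$, Hoeffding's inequality gives
\[
\|\hS-\Sigma\|_{\max}=O_P\big(\sqrt{\log m/n}\big)=o_P(\lambda),
\]
and in particular $\|\hS-\Sigma\|_{\op}=o_P(1)$.

For $l,l+1\in\cS_t$, \eqref{eq:two} gives $\cov(e_{l,\cS_t},x_{l+1}^2)=\mu(\beta^2-\beta)/\Theta^{\cS_t}_{ll}$. Here $\beta$ is $-1$ or $1/4+o(1)$, and $\Theta^{\cS_t}_{ll}\le m+1$. The residuals are uniformly bounded by \eqref{eq:u}. For variables with $|u|,|v|\le M$, pairing the covariance tensor in \eqref{eq:dcov} with the function $(y,z)\mapsto2z$ on $[-M,M]^2$ gives $|\cov(u,v^2)|\le C_M\dcov(u,v)$. So we may take $\rho_{n,t}^2=\Omega(m^{-2})$, which exceeds the required bound.

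\medskip\noindent{\bf The algorithm fails.}
Let $W$ be the inverse of the graphical Lasso solution on $\{1,\ldots,m\}$ with penalty $\lambda$. Then $W_{jj}=\hS_{jj}$ and $|W_{jk}-\hS_{jk}|\le\lambda$. We have $\Sigma_{mm}=2$ and $\Sigma_{pj}=\Sigma_{mj}/4+n^{-1/2}$ for $j\le m$, so
\[
\theta:=(\hS_{pm}-\lambda)/\hS_{mm}=1/4-\lambda/2+o_P(\lambda).
\]
Extend $W$ symmetrically by $W_{pj}=\theta W_{mj}$ for $j\le m$, and $W_{pp}=\hS_{pp}$. The Schur complement $\hS_{pp}-\theta^2\hS_{mm}$ tends to $1$ in probability. When it is positive, the extension is positive definite. The inverse of the extension keeps the old off-diagonal entries, and gains only a negative one at $(p,m)$ and $(m,p)$, where $W_{pm}=\hS_{pm}-\lambda$. For $j<m$ we have $|\Sigma_{mj}|\le1$, so uniformly in $j$,
\[
|W_{pj}-\hS_{pj}|\le|\theta|\,|W_{mj}-\Sigma_{mj}|+|\theta-1/4|\,|\Sigma_{mj}|+o_P(\lambda)\le3\lambda/4+o_P(\lambda).
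\]
With probability tending to one, $W^{-1}$ thus satisfies the subgradient conditions of \eqref{eq:glasso} on $\cN$, and $\hT^{\cN}_{pj}=0$ for all $j<m$. A correct output requires the first pass to remove exactly node $p$. But $p$ then receives the single parent $m$, whereas $\pa_p=\{1,\ldots,m\}$. \qed

\end{document}
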